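\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\re}{\mathbb R}
\newcommand{\na}{\mathbb N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\circum}{circ}

\title{The linear rate of the circumcentered-reflection method\\
is inherited from alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Arefidamghani, Behling, Bello-Cruz,
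Iusem and Santos on the linear convergence of the Circumcentered-Reflection
Method (CRM) and the Method of Alternating Projections (MAP), for a convex set
and an affine manifold satisfying an error bound with parameter $\omega$.
Their constant for CRM, $\sqrt{(1-\omega^2)/(1+\omega^2)}$, turns out to hold
already for MAP, by Pythagoras' theorem, so CRM needs no rate analysis of its
own. The only result we quote is the characterization of the projection onto a
convex set. With one more use of convexity, we then improve the constants to
$1-\omega^2$ for MAP and $(1-\omega^2)/(1+\omega^2)$ for CRM. An example shows
that these are optimal.
\end{abstract}

\section{Introduction}\label{s:intro}

The convex feasibility problem asks for a common point of finitely many closed
convex sets. By Pierra's product space reformulation \cite{Pierra}, it is
enough to treat two sets, one of them affine. Throughout, $K\subset\re^n$ is
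closed and convex, $U\subset\re^n$ is an affine manifold, and we look for a
point of
\[
S:=K\cap U\ne\emptyset .
\]

The \emph{Method of Alternating Projections} (MAP) projects onto $K$ and then
onto $U$. The \emph{Circumcentered-Reflection Method} (CRM), introduced in
\cite{BBS18}, reflects through $K$ and then through $U$, and moves to the
circumcenter of the current point and its two successive reflections. Behling,
Bello-Cruz and Santos \cite{BBS21} proved that CRM converges when started in
$U$, and that a CRM step from a point of $U$ ends at least as close to every
solution as a MAP step.

Rates were obtained by Arefidamghani, Behling, Bello-Cruz, Iusem and Santos.
Suppose that $\dist(x,K)\ge\omega\dist(x,S)$ for all $x\in U$, with
$\omega\in(0,1)$. Their main theorem \cite[Theorem~3.5]{ABBIS} says that MAP,
started anywhere, and CRM, started in $U$, converge R-linearly to points of
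$S$, with asymptotic constants at most
\begin{equation}\label{e:known}
\sqrt{1-\omega^2}\quad\text{for MAP},\qquad
\rho:=\sqrt{\frac{1-\omega^2}{1+\omega^2}}\quad\text{for CRM}.
\end{equation}
The bound for MAP goes back to \cite{BB93}. The bound for CRM comes from a
separate estimate \cite[Proposition~3.3]{ABBIS}, which imports three facts from
\cite{BBS21}: the circumcenter is a projection onto the intersection of $U$
with a supporting hyperplane of $K$; this hyperplane can be replaced by a
halfspace; and the current point, the MAP point and the CRM point are aligned.
The first fact rests in turn on the theory of CRM for affine subspaces. The
later proof in \cite{Araujo}, which also allows approximate projections, uses
the same ingredients. When $K$ and $U$ are both subspaces, Bello-Cruz
\cite{BC26} has recently found the sharp rate by means of principal angles and
Kantorovich's inequality.

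Our observation is that the separate estimate is unnecessary, because
\emph{MAP itself contracts the distance to $S$ by the factor $\rho$}. The
analyses of MAP in \cite{ABBIS,Araujo} discard a term, the squared length of
the move from $K$ back to $U$. Applying the error bound to this term gives
exactly the denominator $1+\omega^2$. About CRM we then need to know only that
its step exists and is no worse than the MAP step, and we check this by writing
the circumcenter down. Section~\ref{s:main} contains the whole proof. It uses
no projection onto an auxiliary set, no result on CRM for subspaces, no prior
convergence theorem and no compactness argument.

Since $\rho$ serves for both methods, the gap in \eqref{e:known} does not by
itself reflect an advantage of CRM. In Section~\ref{s:sharp}, which is not
needed for the main theorem, we show that there is such an advantage: the exact
worst-case constants are the squares of the two numbers in \eqref{e:known}.

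\section{Preliminaries}\label{s:prelim}

We begin by fixing the notion of rate.

\begin{definition}
A sequence $(y^k)_{k\in\na}$ converges \emph{R-linearly} to $y^*$ if its
\emph{asymptotic constant} $\limsup_{k\to\infty}\norm{y^k-y^*}^{1/k}$ is
smaller than $1$.
\end{definition}

As we are concerned with upper bounds, the value $0$ is allowed. We write $P_M$
for the orthogonal projection onto a nonempty closed convex set $M$, and
$R_M:=2P_M-\Id$ for the reflection.

\begin{proposition}\label{p:proj}
For all $x\in\re^n$ and $y\in M$ we have $\scal{x-P_M(x)}{y-P_M(x)}\le0$, or
equivalently,
\[
\norm{x-y}^2\ge\norm{x-P_M(x)}^2+\norm{P_M(x)-y}^2 .
\]
If $M$ is affine, then equality holds, and $\norm{R_M(x)-y}=\norm{x-y}$.
\end{proposition}

\begin{proof}
The inequality is the projection theorem \cite[Theorem~3.16]{BC17}. If $M$ is
affine, it applies also to $2P_M(x)-y\in M$, so $P_M(x)-y$ and $x-P_M(x)$ are
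orthogonal. Their sum is $x-y$ and their difference is $R_M(x)-y$.
\end{proof}

\begin{definition}
The \emph{circumcenter} $\circum(x,y,z)$ is the point of the affine hull of
$\{x,y,z\}$ that is equidistant from $x$, $y$ and $z$, if there is one.
\end{definition}

There is at most one, since the difference of two such points is both parallel
and orthogonal to the affine hull. MAP and CRM iterate, respectively, the
operators
\[
T(x):=P_U(P_K(x)),\qquad C(x):=\circum\bigl(x,R_K(x),R_U(R_K(x))\bigr).
\]
We abbreviate $d(x):=\dist(x,S)$.

\section{A common linear rate for MAP and CRM under an error bound}
\label{s:main}

Our hypothesis is that of \cite{ABBIS}.

\begin{description}
\item[EB.] There is $\omega\in(0,1)$ with $\dist(x,K)\ge\omega\,d(x)$ for every
$x\in U$.
\end{description}

The only rate estimate that we need is the following one, for MAP.

\begin{proposition}\label{p:map}
Assume EB and let $\rho$ be as in \eqref{e:known}. Then, for all $x\in U$ and
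$y\in S$,
\[
\norm{T(x)-y}\le\norm{x-y}\qquad\text{and}\qquad d(T(x))\le\rho\,d(x).
\]
\end{proposition}

\begin{proof}
Let $p:=P_K(x)$ and $t:=P_U(p)=T(x)$. By Proposition~\ref{p:proj}, for $K$ and
then for $U$,
\begin{equation}\label{e:pyth}
\norm{x-y}^2\ge\norm{x-p}^2+\norm{p-t}^2+\norm{t-y}^2,
\end{equation}
which gives the first claim. Since $p\in K$ and both $x$ and $t$ lie in $U$, EB
yields $\norm{x-p}\ge\omega\,d(x)$ and $\norm{p-t}\ge\omega\,d(t)$. With
$y=P_S(x)$ we obtain
\[
d(x)^2\ge\omega^2d(x)^2+\omega^2d(t)^2+d(t)^2,
\]
which is the second claim.
\end{proof}

Inequality \eqref{e:pyth} occurs in the proof of
\cite[Proposition~3.1]{ABBIS}, where its middle term is dropped. The idea of
invoking EB at the new iterate is also taken from that paper, which applies it
to $C(x)$ rather than to $T(x)$.

The next lemma transfers the estimate to CRM. Its statement is due to
\cite[Lemma~3 and Theorem~2]{BBS21}. We reach the angle inequality used there
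directly, from a formula for the circumcenter.

\begin{lemma}\label{l:crm}
For every $x\in U$, the point $C(x)$ exists, lies in $U$, and satisfies
$\norm{C(x)-y}\le\norm{T(x)-y}$ for all $y\in S$.
\end{lemma}

\begin{proof}
If $x\in K$, then $C(x)=T(x)=x$. Otherwise, put the origin at $x$. Then $U$ is
a linear subspace, $p:=P_K(0)\ne0$, and $t:=P_U(p)=T(x)$ satisfies
$\scal{t}{u}=\scal{p}{u}$ for all $u\in U$. For $y\in S$,
Proposition~\ref{p:proj} gives $\scal{t}{y}=\scal{p}{y}\ge\norm{p}^2>0$. Hence
$t\neq0$, and we may set
\[
\lambda:=\norm{p}^2/\norm{t}^2\ge1,\qquad c:=\lambda t\in U,
\]
so that
\begin{equation}\label{e:key}
\scal{p}{c}=\scal{t}{c}=\norm{p}^2\le\scal{t}{y}\qquad\text{for all }y\in S.
\end{equation}
The points that define $C(x)$ are $0$, $2p$ and $R_U(2p)=4t-2p$. Their affine
hull is the span of $p$ and $t$, which contains $c$. Moreover,
$\norm{c}=\norm{c-2p}$ because $\scal{p}{c}=\norm{p}^2$, and
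$\norm{c-2p}=\norm{c-R_U(2p)}$ because $c\in U$. Thus $C(x)=c$. Finally,
\eqref{e:key} gives $\scal{c-t}{y-c}=(\lambda-1)\scal{t}{y-c}\ge0$, and so
$\norm{y-t}\ge\norm{y-c}$.
\end{proof}

In the original coordinates, the formula reads
\begin{equation}\label{e:formula}
C(x)=x+\frac{\norm{P_K(x)-x}^2}{\norm{T(x)-x}^2}\,\bigl(T(x)-x\bigr),
\qquad x\in U\setminus K.
\end{equation}
The right-hand side is a classical extrapolated projection step; see
\cite{GPR,Pierra,BCK}. It is identified with the circumcenter in \cite{BBILS}
for the product space, and in \cite[Theorem~3.2]{BC26} for two subspaces.

We can now prove the main theorem. The passage from distances to iterates is
the usual one for Fej\'er monotone sequences; compare
\cite[Theorem~2.16]{BB96}.

\begin{theorem}\label{t:main}
Let $K\subset\re^n$ be closed and convex, let $U\subset\re^n$ be an affine
manifold that meets $K$, and assume EB. Then the MAP sequence $(z^k)_{k\in\na}$
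from any $z^0\in\re^n$ and the CRM sequence $(x^k)_{k\in\na}$ from any
$x^0\in U$ are well defined and converge R-linearly to points of $K\cap U$.
Both asymptotic constants are at most $\rho=\sqrt{(1-\omega^2)/(1+\omega^2)}$.
\end{theorem}

\begin{proof}
Let $(y^k)_{k\in\na}$ be either $(z^{k+1})_{k\in\na}$ or $(x^k)_{k\in\na}$. By
Proposition~\ref{p:map} and Lemma~\ref{l:crm}, this sequence is well defined
and stays in $U$, its distance to each point of $S$ is nonincreasing, and
$d(y^k)\le\rho^kd(y^0)$. Hence all $y^j$ with $j\ge k$ lie in the closed ball
of center $P_S(y^k)$ and radius $d(y^k)$, so that
\[
\norm{y^j-y^k}\le2\rho^kd(y^0)\qquad(j\ge k).
\]
The sequence is therefore Cauchy. Its limit $y^*$ satisfies $d(y^*)=0$, that
is, $y^*\in S$, and $\norm{y^*-y^k}\le2\rho^kd(y^0)$. Taking $k$th roots
finishes the proof, as a shift of the index does not change the asymptotic
constant.
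\end{proof}

Since $\rho<\sqrt{1-\omega^2}$, Theorem~\ref{t:main} contains both assertions
of \cite[Theorem~3.5]{ABBIS}. The proof is valid as written in any real Hilbert
space, with $U$ closed, and gives convergence in norm.

\section{The optimal constants and an example that attains them}\label{s:sharp}

In Proposition~\ref{p:map} we bounded $\dist(t,K)$ by $\norm{p-t}$. But $K$
contains the whole segment from $p$ to $P_S(t)$, and a better point of this
segment leads to the optimal constants.

\begin{lemma}\label{l:segment}
Assume EB. If $p\in K$ and $t=P_U(p)$, then
$\omega^2d(t)^2\le(1-\omega^2)\norm{p-t}^2$.
\end{lemma}

\begin{proof}
Let $y:=P_S(t)$ and $q:=(1-\omega^2)p+\omega^2y\in K$. By EB and the
orthogonality of $p-t$ and $y-t$,
\[
\omega^2d(t)^2\le\norm{q-t}^2=(1-\omega^2)^2\norm{p-t}^2+\omega^4d(t)^2 .
\]
Subtract $\omega^4d(t)^2$ and divide by $1-\omega^2$.
\end{proof}

\begin{proposition}\label{p:sharp}
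Assume EB. Then, for all $x\in U$,
\[
d(T(x))\le(1-\omega^2)\,d(x)\qquad\text{and}\qquad
d(C(x))\le\frac{1-\omega^2}{1+\omega^2}\,d(x).
\]
\end{proposition}

\begin{proof}
Both claims are trivial if $x\in K$. Otherwise, put the origin at $x$ and let
$p,t,\lambda,c$ be as in the proof of Lemma~\ref{l:crm}. From \eqref{e:pyth}
with $y=P_S(x)$, EB at $x$ and Lemma~\ref{l:segment},
\[
(1-\omega^2)\,d(x)^2\ge\norm{p-t}^2+d(t)^2\ge\frac{d(t)^2}{1-\omega^2},
\]
which proves the claim for $T$.

For $y\in S$ and $s\in\{0,1\}$, write $y-st=(y-c)+(\lambda-s)t$. By
\eqref{e:key}, the two summands have a nonnegative inner product, so
$\norm{y-st}^2\ge d(c)^2+(\lambda-s)^2\norm{t}^2$. Minimizing over $y$, we get
\begin{equation}\label{e:two}
d(x)^2\ge d(c)^2+\lambda^2\norm{t}^2,\qquad
d(t)^2\ge d(c)^2+(\lambda-1)^2\norm{t}^2 .
\end{equation}
Note that $\norm{p-t}^2=\norm{p}^2-\norm{t}^2=(\lambda-1)\norm{t}^2$. Hence
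Lemma~\ref{l:segment} and the second inequality in \eqref{e:two} give
\begin{align*}
\omega^2d(c)^2
&\le\bigl[(1-\omega^2)(\lambda-1)-\omega^2(\lambda-1)^2\bigr]\norm{t}^2
=(\lambda-1)(1-\omega^2\lambda)\norm{t}^2\\
&\le\tfrac14(1-\omega^2)^2\lambda^2\norm{t}^2
\le\tfrac14(1-\omega^2)^2\bigl(d(x)^2-d(c)^2\bigr),
\end{align*}
where the second line uses $ab\le\frac14(a+b)^2$ and then the first inequality
in \eqref{e:two}. Since $4\omega^2+(1-\omega^2)^2=(1+\omega^2)^2$, the claim
for $C$ follows.
\end{proof}

\begin{corollary}\label{c:sharp}
In Theorem~\ref{t:main}, the asymptotic constant is at most $1-\omega^2$ for
MAP and at most $(1-\omega^2)/(1+\omega^2)$ for CRM.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{t:main}, replace $\rho$ by the corresponding
factor from Proposition~\ref{p:sharp}.
\end{proof}

Neither constant can be lowered, for any $\omega\in(0,1)$. The example below is
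an instance of the extremal configuration for subspaces in
\cite[Theorem~1.1]{BC26}.

\begin{example}
In $\re^3$, let $U=\{(a,b,0)\mid a,b\in\re\}$ and let $K$ be the line spanned
by $(\sqrt{1-\omega^2},0,\omega)$, so that $S=\{0\}$. For $x=(a,b,0)$,
\[
\dist(x,K)^2=\omega^2a^2+b^2\ge\omega^2d(x)^2,\qquad
T(x)=\bigl((1-\omega^2)a,0,0\bigr).
\]
In particular, EB holds. If $|b|=\omega|a|\ne0$, the coefficient in
\eqref{e:formula} is $(\omega^2a^2+b^2)/(\omega^4a^2+b^2)=2/(1+\omega^2)$, and
\[
C(x)=\frac{1-\omega^2}{1+\omega^2}\,(a,-b,0)
\]
is a point of the same kind. Starting from $z^0=x^0=(1,\omega,0)$, we thus
have, for $k\ge1$,
\[
z^k=(1-\omega^2)^k\,(1,0,0),\qquad
x^k=\Bigl(\frac{1-\omega^2}{1+\omega^2}\Bigr)^{k}\bigl(1,(-1)^k\omega,0\bigr).
\]
\end{example}

We claim no novelty for the constant $1-\omega^2$ of MAP. It is classical for
subspaces \cite{KW}, and for convex sets under related regularity conditions
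see \cite{LTT,BBIS}. The constant of CRM is known when $K$ is a subspace: for
Friedrichs angle $\arcsin\omega$ it is the worst-case rate in \cite{BC26}, and
it appeared earlier for relaxed alternating projections in \cite{BBNPW}. Also,
\eqref{e:formula} is a gradient step for $\frac12\dist(\cdot,K)^2$ on $U$ with
twice the Polyak stepsize, and the analogous rate for smooth strongly convex
functions is proved in \cite{BTA}. We have not found the CRM bound of
Corollary~\ref{c:sharp} in the literature for a general convex set under EB
alone. It shows that, for a given $\omega$, no convex set is worse for CRM than
a line.

\begin{thebibliography}{99}

\bibitem{Araujo}
Ara\'ujo, G., Arefidamghani, R., Behling, R., Bello-Cruz, Y., Iusem, A.,
Santos, L.-R.: Circumcentering approximate reflections for solving the convex
feasibility problem. Fixed Point Theory Algorithms Sci. Eng. \textbf{2022},
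Article 1 (2022)

\bibitem{ABBIS}
Arefidamghani, R., Behling, R., Bello-Cruz, Y., Iusem, A.N., Santos, L.-R.: The
circumcentered-reflection method achieves better rates than alternating
projections. Comput. Optim. Appl. \textbf{79}, 507--530 (2021).
arXiv:2007.14466

\bibitem{BTA}
Barr\'e, M., Taylor, A., d'Aspremont, A.: Complexity guarantees for Polyak
steps with momentum. In: Conference on Learning Theory, PMLR \textbf{125}
(2020)

\bibitem{BBNPW}
Bauschke, H.H., Bello-Cruz, J.Y., Nghia, T.T.A., Phan, H.M., Wang, X.: Optimal
rates of linear convergence of relaxed alternating projections and generalized
Douglas--Rachford methods for two subspaces. Numer. Algorithms \textbf{73},
33--76 (2016)

\bibitem{BB93}
Bauschke, H.H., Borwein, J.M.: On the convergence of von Neumann's alternating
projection algorithm for two sets. Set-Valued Anal. \textbf{1}, 185--212 (1993)

\bibitem{BB96}
Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex
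feasibility problems. SIAM Rev. \textbf{38}, 367--426 (1996)

\bibitem{BC17}
Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory
in Hilbert Spaces, 2nd edn. Springer, Cham (2017)

\bibitem{BCK}
Bauschke, H.H., Combettes, P.L., Kruk, S.G.: Extrapolation algorithm for
affine-convex feasibility problems. Numer. Algorithms \textbf{41}, 239--274
(2006)

\bibitem{BBILS}
Behling, R., Bello-Cruz, Y., Iusem, A.N., Liu, D., Santos, L.-R.: A finitely
convergent circumcenter method for the convex feasibility problem. SIAM J.
Optim. \textbf{34} (2024)

\bibitem{BBIS}
Behling, R., Bello-Cruz, Y., Iusem, A.N., Santos, L.-R.: On the centralization
of the circumcentered-reflection method. Math. Program. \textbf{205} (2024).
arXiv:2111.07022

\bibitem{BBS18}
Behling, R., Bello-Cruz, Y., Santos, L.-R.: Circumcentering the
Douglas--Rachford method. Numer. Algorithms \textbf{78}, 759--776 (2018)

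\bibitem{BBS21}
Behling, R., Bello-Cruz, Y., Santos, L.-R.: On the circumcentered-reflection
method for the convex feasibility problem. Numer. Algorithms \textbf{86},
1475--1494 (2021). arXiv:2001.01773

\bibitem{BC26}
Bello-Cruz, Y.: On the sharp linear convergence rate of the
circumcentered-reflection method on subspaces. arXiv:2606.07888 (2026)

\bibitem{GPR}
Gubin, L.G., Polyak, B.T., Raik, E.V.: The method of projections for finding
the common point of convex sets. USSR Comput. Math. Math. Phys. \textbf{7}(6),
1--24 (1967)

\bibitem{KW}
Kayalar, S., Weinert, H.L.: Error bounds for the method of alternating
projections. Math. Control Signals Systems \textbf{1}, 43--59 (1988)

\bibitem{LTT}
Luke, D.R., Teboulle, M., Thao, N.H.: Necessary conditions for linear
convergence of iterated expansive, set-valued mappings with application to
alternating projections. arXiv:1704.08926 (2017)

\bibitem{Pierra}
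Pierra, G.: Decomposition through formalization in a product space. Math.
Program. \textbf{28}, 96--115 (1984)

\end{thebibliography}
\end{document}
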